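\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\swat}{\textsc{SWaT}}
\newcommand{\PPSZ}{\mathrm{PPSZ}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\light}{\mathrm{light}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}

\title{Approximate Counting and Sampling for $k$-SAT\\ in PPSZ Time via Coarse Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate counting and uniform sampling of the solutions of a $k$-CNF formula on $n$ variables. The PPSZ algorithm finds one solution in time $O(1.3071^n)$ for $k=3$ and $O(1.4690^n)$ for $k=4$. The best previous bounds we know for approximate counting are $O(1.5143^n)$ and $O(1.6082)^n$, and there is an exponential gap for every $k\ge3$. We close these gaps: for every $k\ge 3$, approximate counting and almost uniform sampling can be done with the PPSZ exponent.

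Our approach uses the solver as a proposal that only has to \emph{cover} the uniform distribution, and removes its bias afterwards. We show that the solver, followed by a random walk of polynomial length, covers every solution, whether or not the walk mixes. If a fraction $\rho$ of all assignments are solutions, this gives an exactly uniform sampler with expected time $\poly(n)\,\rho^{-(1-1/k)}$, and $\poly(n)\,\rho^{-5/8}$ for $k=3$.

For formulas with few solutions, we show that PPSZ covers every cluster of solutions. Hence all solutions can be listed in PPSZ time plus polynomial time per solution.
\end{abstract}

\section{Introduction}

Satisfiability of $k$-CNF formulas is the central problem in the study of exponential-time algorithms. The benchmark is the PPSZ algorithm~\cite{PPSZ,Hertli}, which finds a solution in time $2^{(\beta_k+o(1))n}$, where
\begin{equation}\label{eq:beta}
\beta_k=1-\sum_{j\ge1}\frac{1}{j\,(j(k-1)+1)},\qquad \beta_3=2\ln2-1\approx0.3863,\qquad \beta_4\approx0.5548 .
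\end{equation}
Many applications need an estimate of the number of solutions, or a uniformly random solution. For unrestricted formulas, both tasks reduce to satisfiability~\cite{Stockmeyer,JVV}. These reductions do not preserve the clause width together with the number of variables, and for each fixed $k\ge3$ the algorithms for approximate counting~\cite{Thurley,SW} have remained exponentially slower than PPSZ. This paper shows that the loss is unnecessary.

\subsection{Counting and Sampling with a Solver as the Proposal}

Let $Z$ be the number of solutions and $\rho=Z/2^n$ their density. A randomized solver induces a distribution on solutions that can be very far from uniform. Our starting point is the work of Awasthi, Gollapudi, Kumar and Munagala~\cite{AGKM} on optimization over generative priors. They ask only that a proposal \emph{cover} its target, in the sense of a one-sided bound on the density ratio. They obtain such a bound by widening the proposal, remove the bias by a correction step, and work in stages, each of which supplies the proposal for the next. We carry this plan over to $k$-SAT, where we prove the required coverage unconditionally.

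\medskip\noindent{\bf Widening the Solver by a Random Walk.}
The solver alone does not have useful coverage (Section~\ref{sec:heuristic}). We widen it by running a local random walk on the solutions for polynomially many steps. The walk may be disconnected or mix slowly. However, its entropy is at most $n$, so from any start it soon gives almost equal mass to neighboring solutions. We show that this suffices for a lower bound on the probability of \emph{every} solution (Theorem~\ref{thm:cover}).

\medskip\noindent{\bf Correction and \swat.}
We cannot efficiently evaluate the widened proposal. Our algorithm \swat{} (\emph{Solve, Walk and Thin}) corrects it by running the walk backwards, and finds the unknown scale of $\rho$ through a geometric schedule. It samples and counts in time $\poly(n)\,\rho^{-(1-1/k)}$, and in time $\poly(n)\,\rho^{-5/8}$ when $k=3$ (Theorem~\ref{thm:dense}).

\medskip\noindent{\bf Reaching the PPSZ Exponent.}
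When $Z$ is small, local search can list a whole cluster of nearby solutions from any one of its members. It is then enough to cover clusters. We show that PPSZ hits each cluster with probability at least its usual worst-case bound (Theorem~\ref{thm:cluster}). This handles $Z\le2^{\beta_kn}$, and \swat{} handles larger $Z$. The difficult case is $k=3$, where the exponent of $1/\rho$ must be at most $\beta_3/(1-\beta_3)\approx0.629$. The general exponent $1-1/k$ misses this threshold, and $5/8$ meets it.

\medskip\noindent{\bf Summary of Contributions.}
\begin{itemize}
\item \textbf{Counting and Sampling in PPSZ Time:} For every $k\ge3$ and $\eta>0$, approximate counting and almost uniform sampling take time $O(2^{(\beta_k+\eta)n})$ (Theorem~\ref{thm:main}). For $k=3$, the base drops from $1.5143$ to $1.3071$.
\item \textbf{Density-Sensitive Sampling:} For every $k\ge2$, we give an exactly uniform sampler with expected time $\poly(n)\,\rho^{-(1-1/k)}$, and exponent $5/8$ for $k=3$ (Theorem~\ref{thm:dense}). For $k=2$, this improves the exponent $0.617$ of~\cite{CNW} to $1/2$.
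\item \textbf{Output-Sensitive Listing:} For every $k\ge3$ and $\eta>0$, all solutions can be listed with high probability in time $\poly(n)\,(2^{(\beta_k+\eta)n}+Z)$ (Theorem~\ref{thm:cluster}).
\end{itemize}

\subsection{Related Work}

\paragraph{Approximate Counting for $k$-SAT.}
Thurley~\cite{Thurley} introduced the division that we also use: list the solutions if they are few, and sample if they are many. He lists by self-reduction and samples uniform assignments, which gives time $2^{n/(2-\beta_k)+o(n)}$. Schmitt and Wanka~\cite{SW} improved this using independent subformulas. Reductions based on sparse hashing~\cite{Traxler,DL} increase the width. They show that the exponents of approximate counting and decision have the same limit as $k\to\infty$~\cite{DL}, but leave a gap for fixed $k$.

\paragraph{PPZ and PPSZ.}
Paturi, Pudl\'ak and Zane~\cite{PPZ} bound the probability of a solution in terms of its number of critical variables. Paturi, Pudl\'ak, Saks and Zane~\cite{PPSZ} obtain the exponent $\beta_k$ for each sufficiently isolated solution. Hertli~\cite{Hertli} proved that this exponent holds for finding some solution of an arbitrary formula, for all $k\geq 3$, and Scheder and Steinberger~\cite{SS} simplified his proof. Theorem~\ref{thm:cluster} is their argument applied to one cluster. Our contribution there is to observe that it localizes, and that this permits listing. Our analysis for $k=3$ tilts the variable order towards variables that occur in many critical clauses, an idea used by Scheder~\cite{Scheder}.

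\paragraph{Formulas with Many Solutions.}
Calabro, Impagliazzo, Kabanets and Paturi~\cite{CIKP} showed, by edge isoperimetry, that PPZ finds \emph{some} solution in time $\poly(n)\,\rho^{-(1-1/k)}$. Theorem~\ref{thm:cover} is a pointwise counterpart of that bound. Cardinal, Nummenpalo and Welzl~\cite{CNW} studied uniform sampling as a function of $\rho$ and obtained expected time $\poly(n)\,\rho^{-0.617}$ for $2$-CNF formulas.

\paragraph{Correcting a Biased Sampler.}
Wei, Erenrich and Selman~\cite{WES} proposed combining a solver with local moves as a heuristic for uniform sampling. Our thinning step uses the waiting-time idea of Karp, Luby and Madras~\cite{KLM}. To remove an exponentially small final error, we use a rarely executed brute-force branch, as in~\cite{GLMP}.

\section{Sampling Framework with a SAT Solver}\label{sec:model}

Fix $k\ge2$. The input is a formula $F$ on $n\ge2$ variables, with distinct clauses of at most $k$ literals each. Let $S\subseteq\{0,1\}^n$ be its set of solutions, so that $Z=|S|$. We write $y\oplus U$ for $y$ with the variables in $U$ flipped, and $y\oplus v$ when $U=\{v\}$. A variable $v$ is \emph{free} at $y\in S$ if $y\oplus v\in S$, and \emph{critical} otherwise. Let $\free(y)$ be the number of free variables.

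Distances are Hamming distances. Logarithms and the entropy $H$ are in base $2$. The notation $O^*$ hides a polynomial in $n$, which may depend on $k$ and on the constant $D$ below. Following~\cite{AGKM}, we measure a proposal $q$, here a sub-probability distribution on $S$, by its coverage ratio
\[
\cov(q)=\max_{x\in S}\frac{1/Z}{q(x)} .
\]
We use Harris's inequality~\cite{Harris}: two events that are both increasing, or both decreasing, in a family of independent real random variables are nonnegatively correlated.

\paragraph{The Solver.}
Fix an integer $D\ge1$. A partial assignment $\sigma$ \emph{forces} a literal if there are at most $k^D$ clauses of $F$ such that every extension of $\sigma$ satisfying these clauses also satisfies the literal. This can be tested in polynomial time, and it remains true when $\sigma$ is extended.

The solver $\PPSZ_D$ processes the variables in a uniformly random order. It gives each variable a forced value if there is one, and a fair random bit otherwise. We generate the order by sorting independent uniform times $t=(t_v)\in[0,1]^n$.

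For $y\in S$, call $v$ \emph{forced} if the restriction of $y$ to the earlier variables forces $v=y_v$, and \emph{guessed} otherwise. Let $G(y,t)$ be the number of guessed variables. A restriction of $y$ never forces a literal that is false in $y$. Hence, given $t$, the solver outputs $y$ with probability exactly $2^{-G(y,t)}$.

\paragraph{Critical Clause Trees.}
We recall the main tool of~\cite{PPSZ} in the form we need. Fix $y\in S$ and a set $B$ of variables. If $y\oplus U\notin S$, let $N(U)$ be the set of variables outside $U$ in the first clause violated by $y\oplus U$. Since $y$ satisfies this clause, the clause meets $U$, and so $|N(U)|\le k-1$.

Define conditions $\cC_d(U)$ recursively. If $d=0$ or $y\oplus U\in S$, then $\cC_d(U)$ is false. Otherwise, $\cC_d(U)$ says that for every $w\in N(U)$, either $w\in B$ or $\cC_{d-1}(U\cup\{w\})$ holds. Set
\[
r_0(s)=0,\qquad r_d(s)=\bigl(s+(1-s)\,r_{d-1}(s)\bigr)^{k-1},\qquad p_D=1-\int_0^1r_D(s)\,ds .
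\]
It is shown in~\cite{PPSZ} that $p_D$ decreases to the constant $\beta_k$ of~\eqref{eq:beta} as $D\to\infty$.

\begin{lemma}[\cite{PPSZ}]\label{lem:force}
Let $y\in S$ and $v\notin B$.
\begin{enumerate}
\item[(a)] If $\cC_D(\{v\})$ holds, then the restriction of $y$ to $B$ forces $v=y_v$.
\item[(b)] Suppose each $w\ne v$ lies in $B$ independently with probability $\alpha_w$. If $d\ge1$ and $y\oplus U\notin S$, then
\[
\Pr[\cC_d(U)]\ge\prod_{w\in N(U)}\Bigl(\alpha_w+(1-\alpha_w)\Pr[\cC_{d-1}(U\cup\{w\})]\Bigr).
\]
\item[(c)] If all solutions within distance $D$ of $y$ agree with $y$ at $v$, then under a uniformly random order $v$ is guessed with probability at most $p_D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The recursion inspects at most $k^D$ clauses. Let $y'$ satisfy them and agree with $y$ on $B$. Suppose $\cC_d(U)$ holds at a node of the recursion, and $y'$ differs from $y$ on all of $U$. The clause defining $N(U)$ is satisfied by $y'$ and violated by $y\oplus U$, so $y'_w\ne y_w$ for some $w\in N(U)$. Then $w\notin B$, so $\cC_{d-1}(U\cup\{w\})$ holds. If $y'_v\ne y_v$, repeating this step from $U=\{v\}$ reaches $d=0$, a contradiction.

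(b) The events indexed by $w\in N(U)$ are increasing in $B$, and $\cC_{d-1}(U\cup\{w\})$ does not depend on whether $w\in B$. Apply Harris's inequality.

(c) Condition on $t_v=s$ and let $B$ be the set of earlier variables. Every $U\ni v$ with $|U|\le D$ has $y\oplus U\notin S$. By (b) and induction, $\Pr[\cC_D(\{v\})]\ge r_D(s)$. Apply (a) and integrate over $s$.
\end{proof}

\section{\swat: A Corrected Sampler Built from the Solver}

We first explain why the solver cannot be used as a proposal directly, and then give the algorithm.

\subsection{A Simple Heuristic: Reweighting the Solver}\label{sec:heuristic}

Let $q(x)$ be the probability that the solver outputs $x$. The obvious sampler accepts $x$ with probability proportional to $1/q(x)$, and uses $\cov(q)$ runs per sample.

This has two defects. First, $q(x)$ is an average over $n!$ orders, which we do not know how to compute efficiently. Second, the coverage can be trivial. Consider the $2$-CNF formula stating that at most one variable is true. Along the all-zero solution no variable is ever forced. So $q(0)=2^{-n}$ and $\cov(q)=1/\rho$, the same as for a uniformly random assignment. The walk below repairs the second defect, and thinning repairs the first.

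\subsection{\swat{} Algorithm}\label{sec:alg}

Throughout, let
\[
c=3/8\ \text{ if }k=3,\qquad c=1/k\ \text{ otherwise.}
\]

\paragraph{The Walk.}
Let $\cM$ be the family of sets of one or two variables, so that $|\cM|\le n^2$. For $U\in\cM$, let $P_U$ be the kernel on $S$ that moves from $y$ to $y\oplus U$ with probability $1/2$ if $y\oplus U\in S$, and otherwise stays at $y$. Define
\[
P=\frac1{|\cM|}\sum_{U\in\cM}P_U,\qquad W=\frac1T\sum_{i=0}^{T-1}P^i,\qquad T=2n^5 .
\]
The kernel $W$ is symmetric and can be sampled in polynomial time.

\paragraph{Heavy Variables.}
The following notions are used only for $k=3$. A \emph{hole} is an assignment $u\notin S$ such that $u\oplus w\in S$ for three variables $w$, which we call its \emph{directions}. Any clause violated by $u$ contains every such $w$, so its variables are exactly the three directions.

A variable $v$ is \emph{tight} at $y\in S$ if $y\oplus v$ is a hole. The other two directions of this hole are the \emph{blockers} of $v$. A variable is \emph{heavy} at $y$ if it is a blocker of at least $13$ tight variables. For $k\ne3$, no variable is tight or heavy.

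Let $h(y)$ be the number of heavy variables at $y$. Call $t\in[0,1]^n$ \emph{admissible} for $y$ if $t_w\le1/2$ for all heavy $w$. Let $\cT_y$ be the uniform distribution on admissible vectors, on which it has density $2^{h(y)}$. Define the \emph{cost}
\[
\ell(y,t)=G(y,t)+h(y).
\]

\paragraph{Tests and Trials.}
For $x\in S$ and an integer $g$, a \emph{test} of $x$ draws $y\sim W(x,\cdot)$ and $t\sim\cT_y$, and passes if $\ell(y,t)\le g$. Let $a_g(x)$ be the probability that it passes.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Trial}$(g,L)$
\begin{enumerate}
\item \emph{Solve.} Draw $t$ uniformly from $[0,1]^n$ and run $\PPSZ_2$ to get $y$. Fail unless $y\in S$, $t$ is admissible for $y$, and $\ell(y,t)\le g$. Continue with probability $2^{\ell(y,t)-g}$, and fail otherwise.
\item \emph{Walk.} Draw $x\sim W(y,\cdot)$.
\item \emph{Thin.} Draw $m$ uniformly from $\{0,\dots,L-1\}$ and run $m$ independent tests of $x$. Output $x$ if none passes, and fail otherwise.
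\end{enumerate}
\textbf{Algorithm} \swat$(J,R)$
\begin{enumerate}
\item Set $L=(n+2)J$.
\item For stages $i=0,1,\dots,n$, set
\[
g_i=\lceil n-ci\rceil+1,\qquad \lambda_i=2^{-g_i}/L,\qquad M_i=8R\,2^{i-n}/\lambda_i,
\]
and run $M_i$ independent copies of Trial$(g_i,L)$.
\begin{itemize}
\item To \emph{sample}, return the first output of any trial.
\item To \emph{count}, let $X_i$ be the number of outputs in this stage. If $X_i\ge R$, return $X_i/(M_i\lambda_i)$.
\end{itemize}
\item If no stage returns, sample or count exactly by exhaustive search.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent{\bf Remarks.} The proposal of stage $i$ is designed for formulas with $\rho\le2^{-i}$. If this stage produces few outputs, that is evidence for $\rho\le2^{-i-1}$, which justifies the next proposal. No real numbers are needed. The algorithm uses $t$ only through the half of $[0,1]$ containing each $t_v$ and the order within each half, and this order is uniform. A trial takes time $O^*(L)$.

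\section{Coarse Coverage and Running Time of \swat}

The analysis rests on the following pointwise guarantee.

\begin{theorem}[Coverage; proved in Section~\ref{sec:verify}]\label{thm:cover}
Let $F$ be satisfiable and let $g\ge n-c\log(1/\rho)+1$ be an integer. Then $a_g(x)\ge1/(g+1)$ for every $x\in S$.
\end{theorem}

By Lemma~\ref{lem:trial} below, the first two steps of a trial propose $x$ with probability $q(x)=2^{-g}a_g(x)$. For the least permitted $g$, Theorem~\ref{thm:cover} thus gives $\cov(q)=O(n\,\rho^{-(1-c)})$. The next theorem converts this ratio into a running time.

\begin{theorem}[Proved in Section~\ref{sec:denseproof}]\label{thm:dense}
Fix $k\ge2$. Given a satisfiable $k$-CNF formula, and without knowing $\rho$, one can
\begin{enumerate}
\item[(a)] output an exactly uniform solution in expected time $O^*(\rho^{-(1-c)})$;
\item[(b)] for $\epsilon,\delta\in(0,1/2)$, estimate $Z$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$, in expected time $O^*\bigl(\rho^{-(1-c)}\epsilon^{-2}\polylog\frac1{\epsilon\delta}\bigr)$.
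\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:dense}}\label{sec:denseproof}

\begin{lemma}\label{lem:trial}
For $x\in S$, the first two steps of {\rm Trial}$(g,L)$ produce $x$ with probability $2^{-g}a_g(x)$. The trial outputs $x$ with probability
\[
\frac{2^{-g}}{L}\Bigl(1-(1-a_g(x))^L\Bigr).
\]
\end{lemma}

\begin{proof}
Let $y\in S$, and let $t$ be admissible with $\ell(y,t)\le g$. The pair $(y,t)$ survives the first step with density
\[
2^{-G(y,t)}\,2^{\ell(y,t)-g}=2^{-g}\,2^{h(y)} .
\]
So this step produces $y$ with probability $2^{-g}\Pr_{t\sim\cT_y}[\ell(y,t)\le g]$. Multiplying by $W(y,x)=W(x,y)$ and summing over $y$ gives $2^{-g}a_g(x)$. Thinning multiplies this by $\frac1L\sum_{m=0}^{L-1}(1-a_g(x))^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We always take $J\ge n$. Let $i^*=\lfloor\log(1/\rho)\rfloor\le n$. Let $\pi_i(x)$ be the probability that a trial of stage $i$ outputs $x$, and put $\pi_i=\sum_x\pi_i(x)$ and $\mu_i=M_i\pi_i$.

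For $i\le i^*$, Theorem~\ref{thm:cover} applies to $g_i\le n+1$ and gives $a_{g_i}(x)\ge1/(n+2)$. By Lemma~\ref{lem:trial},
\begin{equation}\label{eq:flat}
(1-e^{-J})\lambda_i\le\pi_i(x)\le\lambda_i\qquad\text{for all }x\in S\text{ and }i\le i^* .
\end{equation}
Since $2^{i^*}\rho>1/2$, we get $\mu_{i^*}\ge(1-e^{-J})\,8R\,2^{i^*}\rho\ge2R$.

We have $M_i\le32RL\,2^{(1-c)i}$, so the stages up to $i^*$ take time $O^*(RL^2\rho^{-(1-c)})$. Everything after stage $i^*$ takes time $O^*(RL^22^n)$. We show below that it is reached with probability at most $e^{-J}\le2^{-n}$. The expected time is therefore $O^*(RL^2\rho^{-(1-c)})$.

\medskip\noindent\emph{Counting.} Take $J=n+\lceil\ln\frac4{\epsilon\delta}\rceil$ and $R=\lceil24J/\epsilon^2\rceil$. For $i\le i^*$, Chernoff bounds give
\begin{align*}
\Pr[X_i\ge R]&\le e^{-R/6}\le e^{-J} &&\text{if }\mu_i\le R/2,\\
\Pr\bigl[|X_i-\mu_i|>\epsilon\mu_i/2\bigr]&\le2e^{-\epsilon^2R/24}\le2e^{-J} &&\text{if }\mu_i>R/2 .
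\end{align*}
They also give $\Pr[X_{i^*}<R]\le e^{-R/4}\le e^{-J}$. Hence, except with probability $(2n+3)e^{-J}\le\delta$, the algorithm returns at a stage $i\le i^*$ with $|X_i-\mu_i|\le\epsilon\mu_i/2$. By~\eqref{eq:flat} and $e^{-J}\le\epsilon/4$, its answer is within a factor $1\pm\epsilon$ of $Z$.

\medskip\noindent\emph{Sampling.} Take $R=J\ge\max(n,4)$, and let $\psi$ be the law of the returned solution. Stage $i^*$ has no output with probability at most $e^{-\mu_{i^*}}\le e^{-2J}$. Conditioned on returning in stage $i$, the output has law $\pi_i(x)/\pi_i$. By~\eqref{eq:flat},
\begin{equation}\label{eq:psi}
\psi(x)\le\frac1{(1-e^{-J})Z}+e^{-2J}\le\frac{1+3e^{-J}}Z\le\frac{1+2^{-J}}Z .
\end{equation}

It remains to remove this error. Each $a_{g_i}(x)$ is rational, and can be computed by enumerating the $2^{\poly(n)}$ outcomes of a test. Lemma~\ref{lem:trial} then gives every $\pi_i(x)$. Stage $i$ has no output with probability $(1-\pi_i)^{M_i}$, where $M_i\le2^n\poly(n,J)$. These quantities determine $\psi$, so all of $\psi$ can be computed exactly in time $2^{\poly(n)}\poly(J)$.

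Put $\theta=2^{-J}$. By~\eqref{eq:psi},
\[
\psi'(x)=\frac{1/Z-(1-\theta)\psi(x)}{\theta}
\]
is a probability distribution on $S$. It can be computed and sampled in expected time $O(2^{n^\kappa}J^\kappa)$, for an integer $\kappa\ge2$ that depends only on $k$. Choose $J=n^\kappa$. With probability $\theta$ sample from $\psi'$, and otherwise run \swat. The output is exactly uniform, and the new branch adds $\poly(n)$ to the expected time.
\end{proof}

\section{Verifying Coarse Coverage}\label{sec:verify}

We prove Theorem~\ref{thm:cover} in three steps. The walk makes its distribution locally flat. For a locally flat distribution, the entropy limits the number of variables that are hard to force. The remaining variables are forced often.

For $y\in S$, a \emph{light pair} at $y$ is a pair $(v,a)$ such that $v$ is tight, $a$ is a blocker of $v$, and $a$ is not heavy. Let $\light(y)$ be the number of light pairs. It is zero when $k\ne3$.

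\subsection{The Walk Flattens Locally}

An \emph{edge} is an unordered pair of solutions at distance one or two. For a distribution $\nu$ on $S$, define
\[
\cE(\nu)=\sum_{\text{edges }\{y,y'\}}|\nu(y)-\nu(y')|=\sum_{U\in\cM}\|\nu-\nu P_U\|_1 .
\]

\begin{lemma}\label{lem:walk}
For every $x\in S$, we have $\cE(W(x,\cdot))\le1$.
\end{lemma}

\begin{proof}
The kernel $P_U$ averages $\nu$ over disjoint pairs. Hence $H(\nu P_U)-H(\nu)$ equals the relative entropy of $\nu$ with respect to $\nu P_U$, which is at least $\frac12\|\nu-\nu P_U\|_1^2$ by Pinsker's inequality. Let $\nu_i=P^i(x,\cdot)$. By concavity of entropy and Cauchy--Schwarz,
\[
H(\nu_{i+1})-H(\nu_i)\ge\frac1{2|\cM|}\sum_{U\in\cM}\|\nu_i-\nu_iP_U\|_1^2\ge\frac{\cE(\nu_i)^2}{2|\cM|^2}.
\]
The left sides sum to at most $n$. Since $\cE$ is convex,
\[
\cE(W(x,\cdot))^2\le\frac1T\sum_{i<T}\cE(\nu_i)^2\le\frac{2n|\cM|^2}T\le1 .\qedhere
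\]
\end{proof}

\subsection{Lower Bounding the Entropy}

The next lemma is a robust form of the edge-isoperimetric inequality of the cube, with an additional term for light pairs.

\begin{lemma}\label{lem:entropy}
Every distribution $\nu$ on $S$ satisfies
\[
H(\nu)\ge\E_{y\sim\nu}\Bigl[\free(y)+\frac{\light(y)}{18}\Bigr]-\cE(\nu).
\]
\end{lemma}

\begin{proof}
For $\xi,\zeta\ge0$, let $\Phi(\xi,\zeta)=(\xi+\zeta)\log(\xi+\zeta)-\xi\log\xi-\zeta\log\zeta$. This function is nondecreasing, concave and homogeneous of degree one, and hence superadditive. We use two estimates:
\begin{equation}\label{eq:phi}
\Phi(1,6)\ge4,\qquad\quad \Phi(1-m,1-m')\ge2-\tfrac54(m+m')\quad\text{for }m,m'\in[0,\tfrac12].
\end{equation}
The first is the inequality $7^7\ge16\cdot6^6$. By concavity, the second only needs checking at the corners of the square. There we have $\Phi(1,1)=2$, $\Phi(\frac12,\frac12)=1$, and $\Phi(\frac12,1)=\frac32\log3-1\ge\frac{11}8$, because $3^{12}\ge2^{19}$.

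Fix an order of the variables and a variable $a$. Let $H_a$ be the entropy of $y_a$ given the earlier variables, for $y\sim\nu$. Then
\[
H_a=\sum_\sigma\Phi\bigl(\nu(\sigma,\,y_a=0),\ \nu(\sigma,\,y_a=1)\bigr),
\]
where $\sigma$ ranges over the assignments to the earlier variables.

Call two solutions \emph{partners} if they agree before $a$ and differ at $a$. Suppose we list some pairs of partners and allot a mass to each member of each listed pair, so that the total allotted to any $y$ is at most $\nu(y)$. By superadditivity and monotonicity, $H_a$ is at least the sum of $\Phi$ over the listed pairs of masses.

Call a light pair $(v,a)$ \emph{active} if $v$ comes after $a$. Let $A_a(y)$ be the number of active light pairs at $y$ with second entry $a$, and put $m(y)=A_a(y)/24$. The second entry of a light pair is not heavy, so $m(y)\le1/2$. We list two kinds of partners.
\begin{enumerate}
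\item[(i)] For each $y$ and each active light pair $(v,a)$ at $y$, list $y$ and $y'=y\oplus\{v,a\}$, with masses $\nu(y)/24$ and $\nu(y')/4$. Here $y'\in S$, since $a$ is a direction of the hole $y\oplus v$.
\item[(ii)] For each edge $\{y,y'\}$ with $y'=y\oplus a$, list $y$ and $y'$, with masses $(1-m(y))\nu(y)$ and $(1-m(y'))\nu(y')$.
\end{enumerate}
A solution $y'$ is the second member of a pair of kind (i) only if $y'\oplus a$ is a hole. This happens at most twice, once for each other direction of the hole. So if $a$ is critical at a solution $y$, the total allotted to $y$ is at most $(m(y)+\frac24)\nu(y)\le\nu(y)$. If $a$ is free at $y$, the total is $m(y)\nu(y)+(1-m(y))\nu(y)=\nu(y)$. The allotment is therefore valid.

Write $\Delta=|\nu(y)-\nu(y')|$ and $\nu_{\min}=\min(\nu(y),\nu(y'))$. By~\eqref{eq:phi}, a pair of kind (i) contributes at least
\[
\tfrac1{24}\,\nu_{\min}\,\Phi(1,6)\ge\tfrac16\nu(y)-\tfrac16\Delta,
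\]
and a pair of kind (ii) contributes at least
\[
\nu_{\min}\Bigl(2-\tfrac54\bigl(m(y)+m(y')\bigr)\Bigr)\ge\nu(y)\bigl(1-\tfrac54m(y)\bigr)+\nu(y')\bigl(1-\tfrac54m(y')\bigr)-\Delta .
\]

Now sum over $a$ and use the chain rule. An edge of length one is listed once. An edge of length two is listed only when $a$ is the earlier of its two variables, and then at most twice. So the terms involving $\Delta$ total at most $\cE(\nu)$. Each active light pair at $y$ gains $\nu(y)/6$ in (i) and loses at most $\frac54\cdot\frac1{24}\nu(y)$ in (ii). Hence
\[
H(\nu)\ge\E_{y\sim\nu}\Bigl[\free(y)+\frac{11}{96}\sum_aA_a(y)\Bigr]-\cE(\nu).
\]
Finally, average over all orders. Each light pair is active with probability $1/2$, and $\frac{11}{192}\ge\frac1{18}$.
\end{proof}

\subsection{Upper Bounding the Cost}

\begin{lemma}\label{lem:cost}
For every $y\in S$,
\[
\E_{t\sim\cT_y}[\ell(y,t)]\le n-c\Bigl(n-\free(y)-\frac{\light(y)}{18}\Bigr).
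\]
\end{lemma}

\begin{proof}
Let $\phi_v$ be the probability that $v$ is forced under $t\sim\cT_y$, with $D=2$. Then $\E[\ell]=n-\sum_v\phi_v+h(y)$. Given $t_v=s$, the other variables precede $v$ independently, with probability $\min(1,2s)$ if they are heavy and $s$ otherwise. We bound $\phi_v$ for critical $v$ using Lemma~\ref{lem:force}(a,b).

If $k\ne3$, then $h(y)=0$ and $\phi_v\ge\int_0^1s^{k-1}\,ds=1/k$, which proves the lemma. For $k=3$ there are two cases.

\medskip\noindent\emph{The variable $v$ is critical but not tight.} Either $|N(\{v\})|\le1$, or some $w\in N(\{v\})$ has $y\oplus\{v,w\}\notin S$. In both situations, given $t_v=s$, the variable is forced with probability at least $s\,(s+(1-s)s^2)$. If $v$ is not heavy, this gives
\[
\phi_v\ge\tfrac13+\tfrac14-\tfrac15=\tfrac{23}{60}\ge\tfrac38 .
\]
If $v$ is heavy, then $\phi_v\ge2\int_0^{1/2}s^2\,ds=\frac1{12}=\frac38-\frac7{24}$.

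\medskip\noindent\emph{The variable $v$ is tight.} Then $N(\{v\})$ consists of its two blockers. Suppose $b$ of them are heavy. Given $t_v=s$, the variable is forced with probability at least $s^{2-b}\min(1,2s)^b$. Averaging over $s$ gives the following lower bounds on $\phi_v$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $b=0$ & $b=1$ & $b=2$\\
\midrule
$v$ not heavy & $1/3$ & $11/24$ & $2/3$\\
$v$ heavy & $1/12$ & $1/6$ & $1/3$\\
\bottomrule
\end{tabular}
\end{center}
Each entry of the first row is at least
\[
\frac13+\frac b8=\frac38-\frac{2-b}{48}+\frac{5b}{48},
\]
and each entry of the second row is at least this quantity minus $\frac7{24}$.

\medskip
Over all tight variables, the numbers $2-b$ sum to $\light(y)$, and the numbers $b$ sum to at least $13h(y)$. Therefore
\[
\sum_v\phi_v\ge\frac38\bigl(n-\free(y)\bigr)-\frac{\light(y)}{48}+\Bigl(\frac{65}{48}-\frac7{24}\Bigr)h(y).
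\]
The last coefficient is $\frac{51}{48}\ge1$, and $\frac1{48}=\frac38\cdot\frac1{18}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $x\in S$ and let $\nu=W(x,\cdot)$. Since $H(\nu)\le\log Z$, Lemmas~\ref{lem:walk} and~\ref{lem:entropy} give
\[
\E_{y\sim\nu}\bigl[\free(y)+\light(y)/18\bigr]\le\log Z+1 .
\]
By Lemma~\ref{lem:cost}, the expected cost in a test of $x$ is at most $n-c\,(n-\log Z-1)\le g$. The cost is a nonnegative integer. By Markov's inequality, the test fails with probability at most $g/(g+1)$.
\end{proof}

\section{Counting and Sampling in PPSZ Time}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and $\eta>0$. Given a $k$-CNF formula and $\epsilon,\delta\in(0,1/2)$, one can
\begin{enumerate}
\item[(a)] estimate $Z$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$, in expected time
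\[
O\Bigl(2^{(\beta_k+\eta)n}\,\epsilon^{-2}\,\polylog\tfrac1{\epsilon\delta}\Bigr);
\]
\item[(b)] if $Z>0$, sample within total variation distance $\delta$ of the uniform distribution on $S$, in expected time $O\bigl(2^{(\beta_k+\eta)n}\log\frac1\delta\bigr)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:dense} will handle formulas with many solutions, so we first treat formulas with few.

\subsection{Covering Every Cluster}

Join two solutions if their distance is at most $D$. We call the connected components of this graph \emph{clusters}.

\begin{theorem}\label{thm:cluster}
Let $k\ge3$ and $D\ge1$. For every cluster $A$, the solver $\PPSZ_D$ outputs a member of $A$ with probability at least $2^{-p_Dn}$. Consequently, $S$ can be listed with probability at least $1-\delta$ in time $O^*\bigl(2^{p_Dn}\log\frac1\delta+Z\bigr)$.
\end{theorem}

The proof follows~\cite{Hertli,SS}, with $A$ in place of $S$. We give it in full, since $A$ need not be the solution set of a $k$-CNF formula.

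For a partial assignment $\sigma$, let $A_\sigma$ be the set of its extensions in $A$. A literal on an unassigned variable is \emph{valid} if some member of $A_\sigma$ satisfies it. When $A_\sigma\neq\emptyset$, an unassigned variable is \emph{liquid} if both of its literals are valid, and \emph{frozen} otherwise.

Consider the auxiliary process that starts from the empty assignment and repeatedly adds a uniformly random valid literal. It ends at a member of $A$. Let $\Lambda$ be the number of variables that are liquid when assigned. Let $\Gamma$ be the number that are frozen but not forced when assigned.

\begin{lemma}\label{lem:frozen}
$\E[\Gamma]\le p_D\,(n-\E[\Lambda])$.
\end{lemma}

\begin{proof}
A frozen variable stays frozen until it is assigned. It therefore suffices to prove the following claim: if the process is at $\sigma$ and $v$ is frozen, then $v$ is unforced at its turn with probability at most $p_D$. The lemma follows by applying the claim at the first moment when $v$ is frozen, and summing over $v$.

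To continue from $\sigma$, give each literal on an unassigned variable an independent exponential alarm of rate one. When an alarm rings, add its literal if it is valid. An invalid literal never becomes valid, so by memorylessness this is the same process.

Fix $y\in A_\sigma$. Let $\tau_w$ be the alarm time of the literal $w=y_w$, and let $\tau'_w$ be that of its negation. The process ends at $y$ exactly when the following event $E_y$ holds: for every unassigned $w$, no member of $A_\sigma$ differs from $y$ at $w$ and agrees with $y$ on $\{w':\tau_{w'}<\tau'_w\}$. This event is decreasing in the times $(\tau_w)$. It does not depend on $\tau_v$, because all members of $A_\sigma$ agree at $v$.

Let $K_y$ be the event that $\sigma$, together with the values of $y$ on $\{w:\tau_w<\tau_v\}$, forces $v=y_v$. On $E_y$, this is precisely the event that $v$ is forced at its turn. It is decreasing in $(\tau_w)_{w\ne v}$ and does not depend on $\tau'$. Condition on $\tau_v$ and $\tau'$, apply Harris's inequality, and integrate. This gives
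\[
\Pr[E_y\cap K_y]\ge\Pr[E_y]\,\Pr[K_y].
\]

Every solution that extends $\sigma$ and lies within distance $D$ of $y$ belongs to the cluster $A$. It therefore lies in $A_\sigma$ and agrees with $y$ at $v$. Lemma~\ref{lem:force}(c), applied to $F$ restricted by $\sigma$, gives $\Pr[K_y]\ge1-p_D$. Summing over $y\in A_\sigma$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Let $\omega$ be the sequence of literals produced by the auxiliary process. Let $f_i$ and $l_i$ be the numbers of frozen and liquid variables before step $i$, so that $f_i+l_i=n-i+1$. The auxiliary process produces $\omega$ with probability $\prod_i(f_i+2l_i)^{-1}$. A liquid variable is never forced, so the solver produces $\omega$ with probability $2^{-\Lambda-\Gamma}\prod_i(f_i+l_i)^{-1}$. By Jensen's inequality,
\[
\log\Pr[\PPSZ_D\text{ outputs a member of }A]\ge\E\Bigl[\sum_{i=1}^n\log\frac{f_i+2l_i}{f_i+l_i}-\Lambda-\Gamma\Bigr].
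\]
Let $z_i=2l_i/(f_i+2l_i)$ be the conditional probability that step $i$ assigns a liquid variable. The $i$-th logarithm equals $-\log(1-z_i/2)\ge\frac{\log e}2z_i$, and $\E\sum_iz_i=\E[\Lambda]$. By Lemma~\ref{lem:frozen}, the right side is at least
\[
-p_Dn+\Bigl(p_D-1+\frac{\log e}2\Bigr)\E[\Lambda]\ \ge\ -p_Dn .
\]
The last step uses $p_D\ge\beta_k\ge\beta_3>0.38$ and $1-\frac{\log e}2<0.28$.

To list $S$, run the solver $\lceil2^{p_Dn}(n+\ln\frac1\delta)\rceil$ times. Whenever it outputs a solution that is not yet listed, list the cluster of that solution by breadth-first search. This examines $O(n^D)$ assignments per listed solution, and we keep the list in a trie. There are at most $2^n$ clusters, and each is missed with probability at most $e^{-n}\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose $D$ with $p_D\le\beta_k+\eta/2$. Run the listing algorithm with failure probability $\delta/2$, and interrupt it once more than $2^{\beta_kn}$ solutions have been listed. This takes time $O^*(2^{p_Dn}\log\frac1\delta)$.

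If it is not interrupted, return the size of the list or a uniformly random member of it. The probability that the algorithm is not interrupted and the list is incomplete is at most $\delta/2$.

If it is interrupted, then $\rho>2^{-(1-\beta_k)n}$ with certainty. Run the algorithm of Theorem~\ref{thm:dense}, with failure probability $\delta/2$ in the case of counting. The exponential factor in its running time is at most $2^{(1-c)(1-\beta_k)n}$. It remains to check that $(1-c)(1-\beta_k)\le\beta_k$.

For $k\ge4$, this holds because $\beta_k\ge\beta_4>1/2$. For $k=3$, we have $1-c=5/8$, and the inequality reads $\beta_3\ge5/13$. Since $\beta_3=2\ln2-1$, this is $\ln2\ge9/13$. It holds because $\ln2>0.6931$ and $9/13<0.6924$.
\end{proof}

\subsection{Comparison to Other Algorithms}

The table gives the base of the exponential running time, rounded up.
\begin{center}
\begin{tabular}{llcc}
\toprule
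Task & Source & $k=3$ & $k=4$\\
\midrule
Approximate counting & Thurley~\cite{Thurley} & $1.5366$ & $1.6155$\\
Approximate counting & Schmitt and Wanka~\cite{SW} & $1.5143$ & $1.6082$\\
Approximate counting and sampling & Theorem~\ref{thm:main} & $\mathbf{1.3071}$ & $\mathbf{1.4690}$\\
Finding one solution & PPSZ~\cite{PPSZ,Hertli} & $1.3071$ & $1.4690$\\
\bottomrule
\end{tabular}
\end{center}

Two caveats apply. First, we match the exponent $\beta_k$ by analyzing PPSZ itself, and do not give a black-box reduction to $k$-SAT. In particular, we do not claim the slightly smaller exponents obtained from refinements of PPSZ~\cite{HKZZ,Scheder}. For $k=3$, those refinements lower the base by less than $10^{-4}$. Second, the listing step uses exponential space, whereas the algorithm of~\cite{Thurley} uses polynomial space.

\section{Conclusion}

For every $k\ge3$, the solutions of a $k$-CNF formula can be approximately counted and almost uniformly sampled with the exponent that PPSZ needs to find one of them. The proof uses only lower bounds on the probabilities of the solver's outputs, together with local moves that spread these bounds to all solutions.

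Several questions remain. Can Theorem~\ref{thm:main} be achieved in polynomial space? Can the exponent of $1/\rho$ in Theorem~\ref{thm:dense} be lowered to $\beta_k$ for $k\ge3$? Finally, is there a reduction from approximate counting to $k$-SAT, at the same width $k\geq 3$, that preserves the exponent of an arbitrary solver?

\end{document}
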